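# On the Effect of Misaligned Gradients on the Model Selected by Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analog wireless federated learning can reach a stationary point without aligning the users' gradients. An overparameterized model has a whole manifold of such points, and we ask whether alignment affects which one is returned. We analyze training after the data have been fitted, for non-convex losses, heterogeneous data, and $T$ iterations with a learning rate of order $1/\sqrt T$. The iterates converge to a diffusion on the manifold, in which misalignment appears only as one explicit drift. This drift vanishes, however unequal the gains, if the coherence time is much shorter or much longer than $\sqrt T$ iterations. At coherence time of order $\sqrt T$, every stationary ergodic block fading process with non-constant gain ratios produces a nonzero drift for some losses. Under a genericity condition, we characterize the losses that are immune to fading. Finally, we show that gain fluctuations of relative size $\delta$ cause a drift of order at most $\delta^2$, regardless of conditioning, and that this order is attained.**

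***Index Terms*—Federated learning, Analog Aggregation, Implicit Bias, Diffusion Limits.**

## I. Introduction

In analog wireless federated learning (FL), a parameter server (PS) receives a noisy sum of local gradients, weighted by the channel gains. Power control can equalize the weights, but then the weakest user determines the noise level. Chang, Mohamed and Tandon [1] showed that, for i.i.d. local gradients, full power transmission also drives the gradient of a non-convex loss to zero. Later work on heterogeneous channels bounds the resulting bias [2] or removes it [3].

For an overparameterized model, a small gradient says little about which model has been learned. The minimizers form a manifold, and different points on it can predict differently on new data. Channel noise moves the model along this manifold, and with the learning rate of [1] the displacement does not vanish as training gets longer. We therefore ask: *do the alignment and full power schemes select the same model?*

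The closest work concerns centralized training. Building on Katzenberger [4], Li, Wang and Arora [5] derived the limiting diffusion of stochastic gradient descent (SGD) on a manifold of minimizers. There are related analyses of local SGD [6] and Adam [7]. All of these have a fixed objective, whereas fading changes the objective during training. Zhai et al. [8] showed that reweighting the samples has little or no effect on the limit for linear models and sufficiently wide networks. We allow general nonlinear models and weights that never settle, and we determine when such insensitivity fails.

**Main Contributions:** We derive the limiting diffusion under time-varying gains (Theorem 1). For stationary ergodic block fading, we show that the two schemes agree for all losses unless the gain ratios fluctuate on the scale of $\sqrt T$ iterations, in which case they disagree for some losses (Theorem 2). We then identify the losses for which no fading matters (Theorem 3), and bound the effect independently of the condition number (Theorem 4).

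## II. System Model

**Wireless Channel Model:** We use the channel of [1], with $K\ge2$ users:

$$y_t=\sum_{k=1}^K h_{k,t}x_{k,t}+n_t,\qquad n_t\sim\mathcal N(0,N_0I_d),\quad N_0>0.$$

With power budget $P_k$ and gradient norm bound $L$, the gain of user $k$ is $\psi_{k,t}=h_{k,t}\sqrt{P_k}/L$. The gains are defined for all $t\ge0$ and lie in a fixed compact subset of $(0,\infty)$. They are independent of the noise and of the mini-batches.

**Federated Learning Problem:** There are $n$ samples, partitioned into nonempty datasets $\mathcal D_1,\dots,\mathcal D_K$. Sample $i$ has a nonlinear residual $r_i:\mathbb R^d\to\mathbb R$, and

$$f_k(w)=\frac12\sum_{i\in\mathcal D_k}r_i(w)^2,\qquad F=\frac1K\sum_{k=1}^K f_k .$$

User $k$ computes an unbiased mini-batch gradient $g_{k,t}$ of $f_k$ at $w_t$. Let $J$ be the Jacobian of $r=(r_1,\dots,r_n)$, let $G=JJ^\top$, and let $\mathcal M=\{w:r(w)=0\}$.

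**Assumption 1.** *The set $\mathcal M$ is nonempty. On the set $\mathcal U$ of points within some fixed distance of $\mathcal M$, the matrix $G^{-1}$ and the derivatives of $r$ of orders one to five exist and are bounded.*

This holds, for example, if $r$ is smooth, $\mathcal M$ is compact, and $J$ has rank $n$ on $\mathcal M$. As in [1], all local gradients vanish at a minimizer. We do not require them to be identically distributed.

Let $q_1,\dots,q_n$ be the columns of $J^\top G^{-1}$, and let $\Pi=I-J^\top G^{-1}J$ be the tangent projector. Since $Jq_i$ is constant, the Lie brackets

$$[q_i,q_j]=Dq_j[q_i]-Dq_i[q_j]$$

are tangent to $\mathcal M$.

## III. Main Results & Discussions

### A. Transmission Schemes

Both schemes of [1] have the form

$$w_{t+1}=w_t-\eta\sum_{k=1}^Kp_{k,t}\,g_{k,t}+\eta\sigma_t\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).\tag{1}$$

1. *Alignment:* $p_{k,t}=1/K$ and $\sigma_t=\sqrt{N_0}/(K\min_k\psi_{k,t})$.
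2. *Full Power:* $p_{k,t}=\psi_{k,t}/c_t$ and $\sigma_t=\sqrt{N_0}/c_t$.

The post-processing factor $c_t$ is any fixed function of the current gains that is bounded away from $0$ and $\infty$. This includes the unbiased choice of [1] and the biased choices in its experiments.

We measure time by the accumulated noise, and choose $\eta$ so that the total is a fixed constant $S>0$:

$$s_t=\frac{\eta^2}2\sum_{j<t}\sigma_j^2,\qquad s_T=S.$$

Thus $\eta\asymp T^{-1/2}$. For large $T$, the tuned learning rates in [1] are of this form, with the same $S$ for both schemes.

### B. Limiting Dynamics

Let $\Psi_t$ be the diagonal matrix whose $i$-th entry is $p_{k,t}$ for $i\in\mathcal D_k$, and put $\Psi(u)=\Psi_{\lfloor u/\eta\rfloor}$. For a fixed matrix $G\succ0$, define

$$\partial_{u'}\Lambda(u',u)=-G\Psi(u')\Lambda(u',u),\qquad\Lambda(u,u)=I,\qquad\Sigma=\Lambda G\Lambda^\top,$$

$$A(u,G)=\int_u^\infty\big(G\Psi(u')\Sigma(u',u)-\Sigma(u',u)\Psi(u')G\big)\,du'.\tag{2}$$

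The antisymmetric matrix $A$ measures the signed areas that the residual vector sweeps while it relaxes after a noise impulse. The associated drift is

$$v(u,w)=\sum_{i<j}A_{ij}\big(u,G(w)\big)\,[q_i,q_j](w).\tag{3}$$

We also need a field that does not involve the gains:

$$b=-\sum_iq_i\operatorname{tr}(\Pi\nabla^2r_i)-\tfrac12\Pi\nabla\log\det G.$$

**Theorem 1.** *Let $T\to\infty$ and $w_0\to x_0\in\mathcal M$. Suppose there is a deterministic field $\bar v$ such that, for every $w\in\mathcal M$,*

$$\max_{t\le T}\Big\|\sum_{j<t}(s_{j+1}-s_j)\big(v(\eta j,w)-\bar v(w)\big)\Big\|\to0\quad\text{in probability}.\tag{4}$$

*Let $B$ be a Brownian motion, independent of the gains, with $\sqrt2\,(B(s_{t+1})-B(s_t))=\eta\sigma_t\xi_t$. Then $\max_{t\le T}\|w_t-X(s_t)\|\to0$ in probability, where $X$ is the diffusion on $\mathcal M$ given by*

$$dX=\sqrt2\,\Pi(X)\,dB+\big(b(X)+\bar v(X)\big)\,ds,\qquad X(0)=x_0.\tag{5}$$

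If $\bar v=0$, the limiting law of the final model does not depend on the gains. If in addition $\mathcal M$ is compact and connected, the stationary density of (5) is proportional to $(\det G)^{-1/2}$.

### C. When Alignment Is Necessary

By *block fading with coherence time $\tau$* we mean $\psi_{k,t}=\psi_k^{(\lfloor t/\tau\rfloor)}$, where $(\psi^{(m)})_{m\in\mathbb Z}$ is a fixed stationary ergodic sequence of gain vectors. The integer $\tau$ may depend on $T$. The users' gains may be dependent and may have different means. We call the fading *resonant* if $\tau/\sqrt T$ has a limit in $(0,\infty)$.

**Theorem 2.**

*(a) For all losses, (4) holds with $\bar v=0$ for the alignment scheme. The same is true for the full power scheme if the gain ratios are constant in time, and under block fading with $\tau/\sqrt T\to0$ or $\tau/\sqrt T\to\infty$.*

*(b) Under resonant fading, (4) holds for the full power scheme with some $\bar v$. Suppose that some ratio $\psi^{(0)}_k/\psi^{(0)}_l$ is not almost surely constant. Fix any post-processing rule and any smooth $f:\mathbb R\to\mathbb R$ that is bounded together with all its derivatives. Then there are losses satisfying Assumption 1 for which $\mathcal M$ is a line with coordinate $\theta$, and (5) reads*

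$$d\theta=\sqrt2\,dB\quad\text{(alignment)},\qquad d\theta=\sqrt2\,dB+f(\theta)\,ds\quad\text{(full power)}.$$

Thus a large static imbalance has no effect on (5), while a small fluctuation at the right speed does. Moreover, no post-processing rule cancels this effect for all losses.

We next fix the losses and vary the fading. Let $Z=(Z_{ij})$ be the unique array of tangent vectors solving

$$(G^{-1}Z+ZG^{-1})_{ij}=[q_i,q_j].$$

This array is antisymmetric. Let $E_k$ be the diagonal indicator matrix of $\mathcal D_k$. We call $G$ *generic* if two conditions hold:

- its eigenvalue differences $\lambda_a-\lambda_b$, $a\ne b$, are nonzero and distinct;
- $E_1$ has no zero off-diagonal entry in an orthonormal eigenbasis of $G$.

Almost every positive definite matrix is generic.

**Theorem 3.** *Fix $w\in\mathcal M$.*

*(a) If $Z_{ij}(w)=0$ whenever samples $i$ and $j$ belong to different users, then $v(u,w)=0$ for every gain sequence.*

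*(b) If this condition fails and $G(w)$ is generic, then for every $\delta\in(0,1)$ there is a periodic resonant fading, with $c_t=1$ and all gains in $[1-\delta,1+\delta]$, for which $\bar v(w)\ne0$.*

The brackets $[q_i,q_j]$ are invertible linear combinations of the vectors $\Pi[\nabla r_i,\nabla r_j]$. Part (a) therefore covers linear models and linear regression under the commuting parametrizations of [9], such as diagonal linear networks.

Matrix completion is not immune. For $w=(w^1,w^2)$, let two users hold $r_1=\|w^1\|^2-1$ and $r_2=\langle w^1,w^2\rangle-1$. Then $[\nabla r_1,\nabla r_2]=(-2w^2,2w^1)$. Part (b), which is a local statement, applies wherever $w^1$ and $w^2$ are linearly independent.

To bound the drift, define

$$\Omega(w)=\max\Big\{\Big\|\sum_{i,j}x_iy_j[q_i,q_j]\Big\|:\ x^\top G^{-1}x=y^\top G^{-1}y=1\Big\}.$$

This is the largest tangential component of the bracket of two unit vector fields in the span of the gradients $\nabla r_i$. It depends only on that span.

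**Theorem 4.** *Consider the full power scheme under resonant fading. Suppose that $c_t\psi_{k,t}\in[(1-\delta)a_k,(1+\delta)a_k]$ for some $\delta<1$ and arbitrary constants $a_k>0$. Then*

$$\|\bar v(w)\|\le\frac{\delta^2}{1-\delta}\,n\,\Omega(w).\tag{6}$$

Neither the imbalance among the $a_k$ nor the spectrum of $G$ enters this bound.

**Remark 1.** *For constant gains, (5) can be deduced from the isotropic-noise formula in [5], because the nonzero eigenvalues of $J^\top\Psi J$ have product $\det\Psi\det G$. The new part of Theorem 1 is the time-varying case. Its proof follows [4], [5] in tracking the end point of the noiseless flow, which here depends on future gains. Brackets also govern the drift of redundant robot arms [10], and the rectification of noise by a fluctuating potential is the principle of Brownian ratchets [11].*

## IV. An Example

In place of experiments, we evaluate the drift in closed form. Let $w=(\theta,x_1,x_2)$ and fix a $2\times2$ matrix $G_0\succ0$. Two users each hold one entry of

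$$r=G_0^{1/2}\tilde r,\qquad \tilde r=\begin{pmatrix}\cos\varphi(\theta)&\sin\varphi(\theta)\\-\sin\varphi(\theta)&\cos\varphi(\theta)\end{pmatrix}\begin{pmatrix}x_1\\x_2\end{pmatrix}.\tag{7}$$

Then $\mathcal M$ is the $\theta$-axis, and on it $G=G_0$ and $b=0$. Since $\partial_\theta\tilde r=\varphi'\cdot(\tilde r_2,-\tilde r_1)$, the $\theta$-component of $[\nabla\tilde r_1,\nabla\tilde r_2]$ on $\mathcal M$ is $-2\varphi'$. Hence

$$[q_1,q_2]=-\frac{2\varphi'(\theta)}{\sqrt{\det G_0}}\,\partial_\theta.\tag{8}$$

Take $\varphi(\theta)=\theta$, and let $G_0$ have diagonal entries $1$ and off-diagonal entries $1/2$. Let $c_t=\psi_{2,t}=1$, and let the gain of user 1 be $1\pm\delta$, with independent fair signs across blocks. The users are thus aligned on average. Suppose that $\eta\tau\to\beta\in(0,\infty)$.

We use (14) and (15) from Appendix B. Linearizing (14) around $C=I/2$ gives

$$C_{12}(u)=-\frac18\int_0^\infty(3e^{-3z}-e^{-z})\big(p_1(u-z)-1\big)\,dz+O(\delta^2).$$

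The autocovariance of $p_1$ at lag $z$ is $\delta^2(1-z/\beta)_+$, and (15) gives $\bar A_{12}=\frac34\mathbb E[(p_1-1)C_{12}]$. Together with (8), this yields

$$\bar v=\left(\frac{\sqrt3}{24}\cdot\frac{(1-e^{-\beta})^2(2+e^{-\beta})}{\beta}\,\delta^2+O(\delta^3)\right)\partial_\theta.\tag{9}$$

The coefficient of $\delta^2$ is positive for every $\beta$ and tends to zero as $\beta\to0$ or $\beta\to\infty$. The aligned model performs a Brownian motion, while the full power model also travels steadily in one direction. The training loss tends to zero in both cases.

Taking $n/2$ copies of (7) with a shared $\theta$ multiplies (9) by $n/2$ and keeps $\Omega=2$. Hence (6) is tight up to an absolute constant for small $\delta$.

## V. Conclusion

We compared the models selected by aligned and full power aggregation once the data have been fitted. Under stationary ergodic block fading, alignment can be dispensed with for all losses unless the gain ratios fluctuate on the scale of $\sqrt T$ iterations. In that regime, fading converts channel noise into a directed drift that bounds on the gradient norm cannot detect.

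Our results are asymptotic in $T$ for a fixed model. They do not cover the initial descent, which may take the two schemes to different points $x_0$, or minimizers at which $J$ loses rank. Both cases remain open.

## References

[1] W.-T. Chang, M. S. E. Mohamed, and R. Tandon, "On the necessity of aligning gradients for wireless federated learning."

[2] M. F. Ul Abrar and N. Michelusi, "Biased over-the-air federated learning under wireless heterogeneity," arXiv:2403.19849, 2024.

[3] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[4] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Annals of Probability*, vol. 19, 1991.

[5] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *ICLR*, 2022.

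[6] X. Gu, K. Lyu, L. Huang, and S. Arora, "Why (and when) does local SGD generalize better than SGD?" in *ICLR*, 2023.

[7] K. Zhang, H. Wen, X. Li, and K. Lyu, "Fine-grained analysis of Adam's implicit bias near the minimizer manifold," arXiv:2612.00236, 2026.

[8] R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar, "Understanding why generalized reweighting does not improve over ERM," in *ICLR*, 2023.

[9] Z. Li, T. Wang, J. D. Lee, and S. Arora, "Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent," in *NeurIPS*, 2022.

[10] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Transactions on Automatic Control*, vol. 33, 1988.

[11] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Physics Reports*, vol. 361, 2002.

[12] S. Kerov, "Interlacing measures," *American Mathematical Society Translations*, ser. 2, vol. 181, 1998.

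[13] V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Annales de l'Institut Fourier*, vol. 31, 1981.

## Appendix A: Proof of Theorem 1

We condition on the gains. All constants below are uniform in $T$ and in the gain sequence, and $T\asymp\eta^{-2}$.

After shrinking $\mathcal U$, the norm $\|r\|$ is comparable on $\mathcal U$ to the distance from $\mathcal M$. Indeed, the flow $\dot w=-\sum_jr_jq_j$ converges to $\mathcal M$ along a path of length $O(\|r\|)$. On $\mathcal U$, the update (1) reads

$$w_{t+1}-w_t=-\eta J^\top\Psi_tr+\eta(\sigma_t\xi_t-\zeta_t),$$

where the mini-batch error $\zeta_t$ is a martingale difference of size $O(\|r(w_t)\|)$. Put $\ell=\log(1/\eta)$. With probability tending to one, $\|\xi_t\|\le\ell$ for all $t<T$.

**Lemma 1.** *There are $\gamma>0$ and deterministic numbers $\epsilon_t=O(e^{-\gamma\eta t}\|r(w_0)\|)+\eta^{2/5}$ such that, with probability tending to one, $w_t\in\mathcal U$ and $\|r(w_t)\|\le\epsilon_t$ for all $t\le T$.*

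*Proof.* We may replace $\xi_t$ by $\xi_t\mathbf 1\{\|\xi_t\|\le\ell\}$, which still has mean zero. Let $V=r^\top G^{-1}r$. Then $\nabla V=O(\sqrt V)$. If $\mathcal U$ is small enough, there is $\gamma>0$ with

$$\nabla V^\top J^\top\Psi_tr=2r^\top\Psi_tr+O(\|r\|^3)\ge2\gamma V.$$

Put $U_t=\sqrt{V(w_t)+\eta}$. Until $w_t$ leaves the neighborhood of half the radius of $\mathcal U$, Taylor's formula and the concavity of the square root give

$$U_{t+1}\le(1-\gamma\eta)U_t+m_t+O(\eta^{3/2}\ell^2),\qquad m_t=\frac{\eta\nabla V^\top(\sigma_t\xi_t-\zeta_t)}{2U_t}.$$

Set $m_t=0$ from the exit time on. The $m_t$ are martingale differences of size $O(\eta\ell)$. By Azuma's inequality, $\sum_{j<t}(1-\gamma\eta)^{t-1-j}m_j$ exceeds $\eta^{1/2}\ell^2$ with probability at most $e^{-\gamma'\ell^2}$, for a constant $\gamma'>0$.

A union bound over $t\le T$ now gives

$$U_t\le e^{-\gamma\eta t}U_0+O(\eta^{1/2}\ell^2)$$

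up to and including the exit time, with probability tending to one. Since $U_0\to0$, this bound rules out an exit. □

We next approximate the end point of the noiseless flow. Along $\dot x=-G\Psi x$, the derivative of $x^\top G^{-1}x$ is $-2x^\top\Psi x$. Hence $\Lambda(u',u)$ decays exponentially in $u'-u$, uniformly for $G$ in a compact set of positive definite matrices. By Duhamel's formula, so do its derivatives in $G$. In particular, $v(u,w)$ is bounded and Lipschitz in both arguments.

Integrating $\partial_{u'}\Sigma=-G\Psi\Sigma-\Sigma\Psi G$ and using (2), we get

$$\int_u^\infty G\Psi\Sigma\,du'=\tfrac12\big(G+A(u,G)\big).\tag{10}$$

Let $\mathcal B_w(x,y)=\sum_{i,j}x_iy_jDq_j[q_i]$. With $G=G(w)$ and $r=r(w)$, define

$$\Phi(u,w)=w-\sum_jr_jq_j+\int_u^\infty\mathcal B_w\big(G\Psi(u')\Lambda(u',u)r,\ \Lambda(u',u)r\big)\,du'.$$

Its first three derivatives in $w$ are bounded on $\mathcal U$, uniformly in $u$. We write $\triangle$ for the Laplacian in $w$, and $\partial_u$ for the right derivative in $u$.

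**Lemma 2.** *On $\mathcal U$,*

$$\partial_u\Phi-D\Phi[J^\top\Psi(u)r]=O(\|r\|^3),\qquad D\Phi=\Pi+O(\|r\|),\qquad\triangle\Phi=b+v(u,\cdot)+O(\|r\|).$$

*Proof.* Differentiate $\Phi$ along

$$\dot w=-J^\top\Psi r=-\sum_i(G\Psi r)_i\,q_i,$$

for which $\dot r=-G\Psi r$. Since $\Pi J^\top=0$, the first two terms of $\Phi$ contribute $\mathcal B_w(G\Psi r,r)$. With $\mathcal B_w$ and $G$ frozen, the vector $\Lambda(u',u)r$ has zero derivative, so the integral contributes $-\mathcal B_w(G\Psi r,r)$. The variation of $\mathcal B_w$ and $G$ adds $O(\|r\|^3)$. This proves the first claim. The second follows from $\sum_jq_j\nabla r_j^\top=I-\Pi$.

For the third claim, (10) shows that the Laplacian of the integral is

$$\sum_{i,j}(G+A)_{ij}Dq_j[q_i]+O(\|r\|)=\sum_jDq_j[\nabla r_j]+v+O(\|r\|).$$

Therefore $\triangle\Phi=\tilde b+v+O(\|r\|)$, where

$$\tilde b=-\sum_j\big(q_j\triangle r_j+Dq_j[\nabla r_j]\big).$$

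It remains to check that $\tilde b=b$. Differentiating $\nabla r_i^\top q_j=\mathbf 1\{i=j\}$ gives $\nabla r_i^\top\tilde b=-\operatorname{tr}(\Pi\nabla^2r_i)$. For the tangential part,

$$\Pi\tilde b=-\Pi\sum_{j,l}(G^{-1})_{jl}\nabla^2r_l\nabla r_j=-\tfrac12\Pi\nabla\log\det G.$$

Both parts agree with those of $b$. □

We now prove the theorem. On the event of Lemma 1, with $\|\xi_t\|\le\ell$, each step has length $O(\eta\ell)$. The function $\partial_u\Phi$ is quadratic in $r$, and $\Psi$ is constant during a step. Taylor's formula and Lemma 2 therefore give

$$\begin{aligned}\Phi(\eta t+\eta,w_{t+1})-\Phi(\eta t,w_t)={}&\eta D\Phi[\sigma_t\xi_t-\zeta_t]+\tfrac12\eta^2\sigma_t^2D^2\Phi[\xi_t,\xi_t]\\&+O(\eta\epsilon_t^3+\eta^2\ell\epsilon_t+\eta^3\ell^3).\end{aligned}$$

The remainders sum to $O(\|r(w_0)\|^3+\eta^{1/5})$, which tends to zero.

Consider the martingales with increments

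$$\eta\sigma_t(D\Phi-\Pi)\xi_t,\qquad \eta D\Phi\,\zeta_t,\qquad \eta^2\sigma_t^2\big(D^2\Phi[\xi_t,\xi_t]-\triangle\Phi\big),$$

stopped when the conclusion of Lemma 1 first fails. Their total variance is $O(\eta^2\sum_t\epsilon_t^2+\eta^4T)$, which tends to zero. By Doob's inequality, they are uniformly negligible.

Since $\Phi(\eta t,w_t)=w_t+O(\epsilon_t)$, we conclude that

$$w_t=x_0+\sum_{j<t}\Big[\sqrt2\,\Pi(w_j)\big(B(s_{j+1})-B(s_j)\big)+\big(b(w_j)+v(\eta j,w_j)\big)(s_{j+1}-s_j)\Big]+e_t,\tag{11}$$

where $\max_t\|e_t\|\to0$ in probability. Here the coefficients are extended from a smaller neighborhood of $\mathcal M$ to bounded Lipschitz functions on $\mathbb R^d$.

By (4), $\bar v$ is bounded, Lipschitz and tangent to $\mathcal M$. Hence (5) has a unique solution, and Itô's formula for $r(X)$ shows that it stays on $\mathcal M$.

The sequence $X(s_t)$ also satisfies (11), with an error $e'_t$ that tends to zero uniformly in probability. For the terms with $\Pi$ and $b$, this is the usual Euler approximation. To replace $\bar v$ by $v$, freeze $X$ on each of $m$ equal subintervals of $[0,S]$. Since $X$ is independent of the gains, (4) applies at the frozen points. Then let $T\to\infty$ and afterwards $m\to\infty$.

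Finally, subtract the two recursions and stop when $\|e_t-e'_t\|>\varepsilon$. The inequalities of Doob and Gronwall bound the expected maximum of $\|w_t-X(s_t)\|^2$ before this time by $O(\varepsilon^2)$. The probability of stopping tends to zero, and $\varepsilon$ is arbitrary. ∎

## Appendix B: Proof of Theorem 2

### Part (a)

Suppose that $\Psi$ is a varying scalar multiple of a fixed matrix $\Psi^\circ$ on $[u,u+N]$. On this interval, $\Lambda$ is a function of $G\Psi^\circ$. Every matrix $(G\Psi^\circ)^mG$ is symmetric, so $G\Psi\Sigma=G\Psi\Lambda^2G$ is symmetric. The integrand of (2) thus vanishes on $[u,u+N]$, and for some $\gamma>0$,

$$A(u,G)=O(e^{-\gamma N}).\tag{12}$$

Taking $N=\infty$ settles the alignment scheme and the case of constant ratios.

If $\tau/\sqrt T\to\infty$, then for each fixed $N$, (12) holds at $u=\eta t$ for all but $o(T)$ indices $t$. This gives (4) with $\bar v=0$.

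If $\tau/\sqrt T\to0$, let $\bar\Psi=\mathbb E\Psi_0$, with propagator $\bar\Lambda$, and put

$$\omega(u)=\sup_{0\le z\le N}\Big\|\int_u^{u+z}(\Psi-\bar\Psi)\Big\|.$$

Duhamel's formula gives

$$\Lambda(u',u)-\bar\Lambda(u',u)=-\int_u^{u'}\bar\Lambda(u',z)\,G\,(\Psi(z)-\bar\Psi)\,\Lambda(z,u)\,dz.$$

The propagators are Lipschitz, so integration by parts bounds this by $O_N(\omega(u))$ on $[u,u+N]$. A second integration by parts, in (2), gives

$$A(u,G)=O_N(\omega(u))+O(e^{-\gamma N}).$$

The number of blocks in the window tends to infinity. By stationarity and the ergodic theorem, $\mathbb E\,\omega(\eta t)\to0$ uniformly in $t$. Letting $N\to\infty$ proves (4) with $\bar v=0$.

### Part (b)

*Step 1: the averaged drift.* By the ergodic theorem, $\eta\tau$ converges almost surely to a constant $\beta\in(0,\infty)$. From now on, $(\Psi(u),\nu(u))$ denotes the stationary process with blocks of length $\beta$ and a uniformly random phase, where $\nu=\sigma^2/\mathbb E\sigma^2$. Thus $\mathbb E\nu=1$.

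The matrix $A$ is Lipschitz in $u$. It is also uniformly continuous in the block length, since a change of time scale amounts to rescaling $G$. The ergodic theorem therefore gives (4), with

$$\bar v=\sum_{i<j}\bar A_{ij}[q_i,q_j],\qquad\bar A=\mathbb E[\nu(0)A(0,G)].\tag{13}$$

Let $C(u')=\int_{-\infty}^{u'}\nu(u)\Sigma(u',u)\,du$. This is the unique bounded solution of

$$\dot C=\nu G-G\Psi C-C\Psi G.\tag{14}$$

By (10) and stationarity, $\mathbb E[G\Psi C]=\frac12(G+\bar A)$. Hence

$$\mathbb E[\Psi C]=\tfrac12(I+G^{-1}\bar A),\qquad W:=\mathbb E[\Psi C-C\Psi]=\tfrac12(G^{-1}\bar A+\bar AG^{-1}).\tag{15}$$

Say that $\rho=p_2/p_1$ is not almost surely constant. It suffices to find a $2\times2$ matrix $G_0\succ0$ with $\bar A\ne0$ for $\Psi=\operatorname{diag}(p_1,p_2)$. Indeed, give users 1 and 2 the residuals (7), and give each other user $k$ the residual $x_k$, where $x_k$ is a new coordinate. By (8), the choice

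$$\varphi'=-\frac{\sqrt{\det G_0}}{2\bar A_{12}}\,f$$

produces the drift $f$, and Assumption 1 holds.

Suppose, for a contradiction, that $\bar A=0$ for every $2\times2$ matrix $G\succ0$.

*Step 2: one fast mode and one slow mode.* Fix $\kappa>0$, and let

$$e=\frac{(1,\sqrt\kappa)}{\sqrt{1+\kappa}},\qquad e'=\frac{(\sqrt\kappa,-1)}{\sqrt{1+\kappa}},\qquad G=\lambda ee^\top+\lambda^{-1}e'e'^\top.$$

We let $\lambda\to\infty$. In the basis $(e,e')$, write

$$C=\begin{pmatrix}x&y\\y&z\end{pmatrix},\qquad\Psi=\begin{pmatrix}a&a\chi\\a\chi&a\chi^2+a'\end{pmatrix}.$$

A direct computation gives

$$\chi=\frac{\sqrt\kappa\,(1-\rho)}{1+\kappa\rho},\qquad a'=\frac{(1+\kappa)p_2}{1+\kappa\rho}.$$

Equation (14) becomes

$$\begin{aligned}\dot x&=\lambda\big(\nu-2a(x+\chi y)\big),\\ \dot y&=-\lambda a(y+\chi z)-\lambda^{-1}\big(a\chi(x+\chi y)+a'y\big),\\ \dot z&=\lambda^{-1}\big(\nu-2a\chi(y+\chi z)-2a'z\big).\end{aligned}$$

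We first show that $C$ is bounded uniformly in $\lambda\ge1$. The derivative of $z+x/\lambda^2$ is $2\lambda^{-1}(\nu-\operatorname{tr}\Psi C)$. This is negative once $z+x/\lambda^2$ exceeds a constant, so $z=O(1)$. The first equation and $y^2\le xz$ then give $x=O(1)$ and $y=O(1)$.

It follows that $\dot z=O(1/\lambda)$. Within a block, the first two equations relax at a rate of order $\lambda$. Outside the first $\lambda^{-1/2}$ time units of each block, we therefore have

$$y+\chi z=o(1),\qquad a(x+\chi y)=\nu/2+o(1).$$

The third equation then reads $\dot z=\lambda^{-1}(\nu-2a'z+\varepsilon)$, with $\mathbb E|\varepsilon|\to0$. Solving it and applying the ergodic theorem, we get

$$z(0)=\int_0^\infty\exp\Big(-\frac2\lambda\int_{-\lambda s}^0a'\Big)\,(\nu+\varepsilon)(-\lambda s)\,ds\ \longrightarrow\ \frac1{2\,\mathbb Ea'}\quad\text{in mean}.$$

By (15), the lower left entry of $\Psi C$ has mean zero. This entry is $a\chi(x+\chi y)+a'y$, and it converges in mean to $\frac12\chi(\nu-a'/\mathbb Ea')$. Hence

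$$\mathbb E[a'\chi]=\mathbb E[\nu\chi]\,\mathbb E[a'].$$

Now $\chi$ is a non-constant affine function of $1/(1+\kappa\rho)$, and $\mathbb E\nu=1$. Therefore

$$\mathbb E\frac{p_2}{(1+\kappa\rho)^2}=\mathbb E\frac{\nu}{1+\kappa\rho}\cdot\mathbb E\frac{p_2}{1+\kappa\rho}\qquad\text{for all }\kappa>0.\tag{16}$$

*Step 3: rigidity.* Identity (16) says that two weighted laws of $\rho$ are in Markov–Krein correspondence [12]. We show that this is impossible, because the weights $p_2$ and $\nu$ are comparable.

Rescale $\rho$ to have essential supremum one. Put $\alpha_m=\mathbb E[\nu\rho^m]$ and $\alpha'_m=\mathbb E[p_2\rho^m]$. Comparing powers of $\kappa$ in (16) gives

$$(m+1)\,\alpha'_m=\sum_{j=0}^m\alpha_j\,\alpha'_{m-j}.\tag{17}$$

There is a constant $Q$ with $\alpha_m/Q\le\alpha'_m\le Q\alpha_m$ for all $m$. The sequence $\alpha_m$ is log-convex, with $\alpha_0=1$ and $\alpha_{m+1}/\alpha_m\to1$.

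Fix $N$. By log-convexity, $\alpha_j\alpha_{m-j}\le\alpha_N\alpha_{m-N}$ for $N\le j\le m-N$, and $\alpha_j\alpha_{m-j}\le\alpha_m$ for every $j$. So (17) implies

$$Q^{-2}(m+1)\,\alpha_m\le(m+1)\,\alpha_N\alpha_{m-N}+2N\alpha_m.$$

Divide by $(m+1)\alpha_m$ and let $m\to\infty$. This gives $\alpha_N\ge Q^{-2}$ for every $N$.

The limits $\alpha_\infty$ and $\alpha'_\infty$ are therefore positive. Dividing (17) by $m+1$ and letting $m\to\infty$ gives $\alpha'_\infty=\alpha_\infty\alpha'_\infty$. Hence $\mathbb E[\nu\mathbf 1\{\rho=1\}]=\alpha_\infty=1$. Since $\nu>0$ and $\mathbb E\nu=1$, the ratio $\rho$ is almost surely constant, a contradiction. ∎

## Appendix C: Proof of Theorem 3

By (10),

$$\int_u^\infty(\Psi\Sigma-\Sigma\Psi)\,du'=\tfrac12(G^{-1}A+AG^{-1}).$$

The map $Y\mapsto G^{-1}Y+YG^{-1}$ is self-adjoint. Thus (3) can be written as

$$v(u,w)=\sum_{i,j}Z_{ij}\int_u^\infty(\Psi_{ii}-\Psi_{jj})\,\Sigma_{ij}\,du'.$$

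Samples of the same user have equal weights, which proves (a).

For (b), we have $\nu=1$. The same computation with (15) gives

$$\bar v(w)=\mathbb E\,\Gamma(\Psi,C),\qquad\Gamma(\Psi,C)=\sum_{i,j}Z_{ij}(\Psi_{ii}-\Psi_{jj})\,C_{ij}.$$

Call $\Psi=\sum_kp_kE_k$ *admissible* if every $p_k$ lies in $[1-\delta,1+\delta]$. Suppose that $\bar v(w)=0$ for every periodic admissible block sequence, taken with a random phase, and for every block length $\beta$. We show that the condition in (a) must hold.

Take a finite sequence of admissible blocks, append $N$ blocks with $\Psi=I$, and repeat periodically. The appended blocks contribute nothing, because $\Gamma(I,\cdot)=0$. As $N\to\infty$, the value of $C$ at the start of a period tends to $I/2$.

Hence $\int\Gamma(\Psi,C)\,du=0$ along every finite trajectory of (14) that starts at $I/2$ and is driven by admissible blocks. Since $\beta$ is arbitrary, continuity extends this to all piecewise constant admissible $\Psi$.

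Let $\mathcal V$ be the linear span of the matrices $C$ reached by such trajectories. Append to a trajectory a short piece with an arbitrary admissible $\Psi$, and differentiate with respect to its length. For every reachable $C$, we obtain

$$\Gamma(\Psi,C)=0,\qquad G-G\Psi C-C\Psi G\in\mathcal V.\tag{18}$$

The matrices $Y$ such that $YC+CY^\top\in\mathcal V$ for all $C\in\mathcal V$ form a Lie algebra. Varying $\Psi$ in (18) shows that it contains each $GE_k$, and hence also their sum $G$.

We now use a standard argument from bilinear control [13]. In an eigenbasis of $G$, the $m$-fold commutator of $G$ with $GE_1$ has entries

$$(\lambda_a-\lambda_b)^m\,\lambda_a\,(E_1)_{ab}.$$

By genericity and the invertibility of a Vandermonde matrix, these commutators span all off-diagonal matrices. The Lie algebra therefore contains $\mathfrak{sl}_n(\mathbb R)$, which acts irreducibly on the symmetric matrices. Since $\mathcal V\neq\{0\}$, it follows that $\mathcal V$ contains every symmetric matrix.

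By linearity, $\Gamma(\Psi,C)=0$ for every symmetric $C$. Take $C$ with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $Z_{ij}(\Psi_{ii}-\Psi_{jj})=0$ for all admissible $\Psi$. So $Z_{ij}=0$ whenever $i$ and $j$ belong to different users. ∎

## Appendix D: Proof of Theorem 4

Multiplying the residuals of a user by a constant, and dividing that user's weight by the square of the constant, changes neither (3) nor $\Omega$. Since $p_{k,t}/\sigma_t^2=c_t\psi_{k,t}/N_0$, we may therefore assume that

$$\Psi=\nu(I+H),\qquad H\text{ diagonal},\quad\|H\|\le\delta.$$

Let $\|\cdot\|_*$ denote the nuclear norm, and put $\tilde A=G^{-1/2}\bar AG^{-1/2}$. Inserting a singular value decomposition of $\tilde A$ into (13) gives $\|\bar v\|\le\frac12\Omega\|\tilde A\|_*$.

In an eigenbasis of $G$, (15) reads

$$\tilde A_{ab}=\frac{2\sqrt{\lambda_a\lambda_b}}{\lambda_a+\lambda_b}\,W_{ab}.$$

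The multiplier is the Gram matrix of the unit vectors $\sqrt{2\lambda_a}\,e^{-\lambda_as}$ in $L^2(0,\infty)$. Entrywise multiplication by such a matrix does not increase the nuclear norm. Hence

$$\|\bar v\|\le\tfrac12\,\Omega\,\|W\|_*.\tag{19}$$

To bound $W$, we couple the misaligned and aligned residuals. Let $x$ and $x^\circ$ be the stationary solutions of

$$dx=-\nu G(I+H)x\,du+\sqrt\nu\,G^{1/2}dB',\qquad dx^\circ=-\nu Gx^\circ\,du+\sqrt\nu\,G^{1/2}dB',$$

driven by the same Brownian motion $B'$. Given the gains, their covariances are $C$ and $I/2$, respectively.

Write $\|y\|_\nu^2=\mathbb E[\nu\|y\|^2]$. Taking the trace in (15) gives $\mathbb E[\nu\,x^\top(I+H)x]=n/2$. Therefore

$$\|x\|_\nu^2\le\frac n{2(1-\delta)},\qquad\|x^\circ\|_\nu^2=\frac n2.$$

The difference $y=x-x^\circ$ satisfies $\dot y=-\nu G(y+Hx)$. Since $\mathbb E[y^\top G^{-1}y]$ is constant in time, we have $\mathbb E[\nu\,y^\top(y+Hx)]=0$. By the Cauchy–Schwarz inequality, $\|y\|_\nu\le\delta\|x\|_\nu$.

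Finally, $C-I/2$ is the conditional mean of $yx^\top+x^\circ y^\top$ given the gains, and

$$W=\mathbb E\big[\nu\big(H(C-I/2)-(C-I/2)H\big)\big].$$

It follows that

$$\|W\|_*\le2\delta\,\|y\|_\nu\big(\|x\|_\nu+\|x^\circ\|_\nu\big)\le\frac{2\delta^2n}{1-\delta}.$$

Substituting this into (19) gives (6). ∎
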